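# The Sample Complexity of Testable Kernel Regression under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In testable learning with distribution shift, a learner receives $n$ labeled training points and $m$ unlabeled test points. It must either reject or return a predictor that is accurate on the test distribution, and it may not reject when the two input distributions agree. We study this problem for regression over a ball of radius $R$ in a reproducing kernel Hilbert space, with bounded labels and no assumption on either input distribution. Let $\varepsilon$ be the accuracy and $\alpha$ the approximation factor. We show that $n$ must be of order at least $R^2/\varepsilon^2$. Above this threshold, and for $R\ge\varepsilon^{-4}$, the optimal number of test points is $R/\varepsilon^2+R^2/(\alpha^2\varepsilon^2)+R^4/(n\varepsilon^4)$, up to logarithmic factors. At fixed accuracy, certifying a predictor can therefore take quadratically fewer points than learning it. The upper bound is attained in polynomial time by a test on the residual of a regularized Nyström approximation. The lower bound holds for all algorithms.

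## 1 Introduction

Let $P,Q$ be probability distributions on $\mathcal X\times[-1,1]$, with input marginals $P_X,Q_X$. A learner observes independent samples
$$(x_1,y_1),\dots,(x_n,y_n)\overset{iid}{\sim}P\qquad\text{and}\qquad x'_1,\dots,x'_m\overset{iid}{\sim}Q_X ,$$
and wants to predict well under $Q$. This is impossible for arbitrary $Q_X$. Testable learning with distribution shift (TDS learning; Klivans et al., 2024) therefore lets the learner reject, provided that it rarely does so when $P_X=Q_X$. Acceptance is then a certificate of accuracy that needs no test labels.

Chandrasekaran et al. (2025) extended this model to regression. They gave a polynomial-time kernel algorithm for hypercontractive training marginals, and from it the first TDS learners for real-valued neural networks. The sample complexity of the problem was left undetermined. The number $m$ matters most, because training data can be collected in advance while test data appear only at deployment. Must the test sample be as large as a sample from which one could learn? Can extra training data replace it?

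We answer both questions. For a ball of radius $R\ge\varepsilon^{-4}$ and $n\gtrsim R^2/\varepsilon^2$, the optimal test sample size is, up to logarithmic factors,
$$m^\star\asymp\frac{R}{\varepsilon^2}+\frac{R^2}{\alpha^2\varepsilon^2}+\frac{R^4}{n\varepsilon^4}.\tag{1}$$
This has three consequences.

- The best possible factor $\alpha=1$ is attained with $n\asymp m\asymp R^2/\varepsilon^2$, which is the cost of learning without any shift. Hypercontractivity is not needed.
- For realizable problems, where $\alpha$ plays no role, training and test points can be exchanged along the curve $nm\asymp R^4/\varepsilon^4$. The exchange stops at $m\asymp R/\varepsilon^2$.
- For a constant factor $\alpha$, no amount of training data reduces the order of $m$.

When $R<\varepsilon^{-4}$, our upper bound has an extra term of order at most $\varepsilon^{-6}$, and we do not obtain the exact order for all $\alpha$ and $n$.

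**Organization of the paper.** Section 2 defines the problem and Section 3 discusses earlier work. Section 4 describes the learner. Section 5 states the guarantees and the main steps behind them. Full proofs are in the appendix.

| Notation | Meaning |
|---|---|
| $k,\ \phi,\ \mathcal H$ | Kernel, feature map, Hilbert space |
| $\mathcal F_R$ | Ball of radius $R$ in $\mathcal H$ |
| $\mathcal E_P,\ \mathcal E_Q$ | Root mean squared errors |
| $\Lambda$ | Best joint error in $\mathcal F_R$ |
| $\hat P,\ \hat Q$ | Empirical distributions |
| $w,\ \psi$ | Residual kernel and its feature map |
| $c,\ C$ | Positive absolute constants, which may change between occurrences |

## 2 Background on testable learning

### 2.1 Kernel regression

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$, with measurable kernel $k$ and feature map $\phi(x)=k(x,\cdot)$.

**Assumption 2.1.** $k(x,x)\le1$ for all $x$.

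For a distribution $\nu$ of inputs, let $C_\nu=\mathbb E_\nu[\phi(x)\otimes\phi(x)]$ and $\|g\|_\nu^2=\mathbb E_\nu[g(x)^2]$. For a labeled distribution, these symbols refer to its input marginal. Norms without a subscript are Hilbert or operator norms. We set
$$\mathcal E_P(h)=\big(\mathbb E_P(h(x)-y)^2\big)^{1/2},\qquad \Lambda(P,Q)=\min_{f\in\mathcal F_R}\{\mathcal E_P(f)+\mathcal E_Q(f)\}.$$
The minimum exists by convexity and weak compactness. The pair $(P,Q)$ is *realizable* if $\Lambda(P,Q)=0$. Throughout, $R\ge1$, $\alpha\ge1$, $0<\varepsilon\le1/20$ and $0<\delta\le1/10$.

### 2.2 The certification problem

**Definition 2.2.** An algorithm is an $(\alpha,\varepsilon,\delta)$-*learner* if the following hold for every pair $(P,Q)$.

- *Completeness.* If $P_X=Q_X$, it rejects with probability at most $\delta$.
- *Soundness.* With probability at least $1-\delta$, it either rejects or returns $h$ with $\mathcal E_Q(h)\le\alpha\Lambda(P,Q)+\varepsilon$.

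We write $m^\star=m^\star(n,R,\alpha,\varepsilon)$ for the least $m$ such that every kernel satisfying Assumption 2.1 admits an $(\alpha,\varepsilon,1/10)$-learner with sample sizes $(n,m)$.

Factors below $1-\varepsilon$ are impossible. Take a single input with training label $0$ and test label either $+1$ or $-1$. Then $\Lambda=1$, the learner must accept, and its error is at least $1$ for one of the two signs.

## 3 Related work

**Learning with distribution shift.** The joint error $\Lambda$ is the usual benchmark in domain adaptation (Ben-David et al., 2010). Klivans et al. (2024) introduced TDS learning, and later work has mainly addressed running times under structured training marginals (Goel et al., 2024; Klivans et al., 2026). Goldwasser et al. (2020) and Kalai and Kanade (2021) study a different model, in which the learner abstains on individual points.

**Certificates for kernel regression.** The closest work is Chandrasekaran et al. (2025). They compare training and test second moments in a data-dependent feature space, and they use hypercontractivity to prove completeness. Their error bound is $\min_f\mathcal E_P(f)+\Lambda+O(\varepsilon)$.

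A distribution-free certificate is also implicit in the discrepancy of Mansour et al. (2009) and Cortes and Mohri (2014), which here equals $4R^2\|C_P-C_Q\|$. Estimating it to the required accuracy $\varepsilon^2$ takes of order $R^4/\varepsilon^4$ points from each distribution. To our knowledge, neither the trade-off (1) nor any distribution-free guarantee with $m\ll R^2/\varepsilon^2$ was known.

**Nyström residuals.** Rudi et al. (2015) bound the covariance of the Nyström residual in operator norm. Chatalic et al. (2026) use a bound of this type in two-sample testing, to show that the residual can be discarded. We need a regularized version of the same estimate, inequality (8) below, but in our case the residual is the object being tested.

**Sparse matrices and detection.** Treating small and large matrix entries separately is a standard device for sparse random graphs (Feige and Ofek, 2005). Our counts of large entries extend collision statistics (Goldreich and Ron, 2000). The lower bounds use the second-moment calculation for symmetric Gaussian mixtures (see Verzelen and Arias-Castro, 2017). They also use the fact that few samples cannot reveal that a Gaussian lives on a hyperplane (see Eldan, 2015). We prove the versions that we need.

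## 4 A learner with a residual test

### 4.1 The predictor and its residual kernel

The learner computes
$$\hat f\in\arg\min_{f\in\mathcal F_R}\mathcal E_{\hat P}(f).$$
If it accepts, it returns $h=\operatorname{clip}(\hat f)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. The test must certify that functions of small norm which are small on the training inputs are also small under $Q_X$.

**A covariance test.** When test points are plentiful, a direct comparison suffices. Put $\tau=\varepsilon/(16R)$ and accept if
$$C_{\hat Q}\preceq(1+t)\,C_{\hat P}+4(1+1/t)\tau^2I\qquad\text{for all }t\in\{1,\tfrac12,\tfrac14,\dots\}\cap[\tau,1].\tag{2}$$

**The residual kernel.** For smaller test samples, fix $\lambda>0$ and define
$$\psi(x)=\sqrt\lambda\,(C_{\hat P}+\lambda I)^{-1/2}\phi(x).$$
Then $\|\psi(x)\|\le1$. If $K$ is the training kernel matrix and $k_x=(k(x_i,x))_{i\le n}$, then
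$$w(x,x'):=\langle\psi(x),\psi(x')\rangle=k(x,x')-k_x^\top(K+n\lambda I)^{-1}k_{x'}.$$

In the absence of shift, the second moment of $\psi$ is at most $\gamma=2\lambda$ in every direction. A harmful shift creates a direction with second moment above $\sigma\asymp\varepsilon^2/R^2$. Comparing the top eigenvalue of the empirical covariance with $\sigma$ requires $m\ge1/\sigma$, because a single unit vector already contributes $1/m$. We therefore use only inner products between distinct test points.

### 4.2 Testing small and large inner products separately

The test has parameters $\gamma,\sigma,\varepsilon_0$. With $C_1$ a large absolute constant, define
$$L=\lceil C_1\log(2/\sigma)\rceil,\qquad b=\Big\lceil L^{10}\Big(\frac1{\varepsilon_0\sqrt\sigma}+\frac{\gamma}{\sigma^2}+\min\Big\{\frac1{\varepsilon_0^{6}},\frac{\gamma}{\sigma^2\varepsilon_0^2}\Big\}\Big)\Big\rceil,\tag{3}$$
$$\kappa=\frac{4L^4\gamma}{b\sigma^2},\qquad\eta=\frac{\varepsilon_0^2}{4L},\qquad\rho_j=\frac{2^jb\sigma}{L^2},\qquad q_j=2^{-j-1}\quad(j=0,1,\dots).$$
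Let $J=\{j:\rho_j<1\}$. For $j\in J$, let $r_j$ be the least positive integer with $(\kappa q_j)^{r_j}\le\eta/L^2$. Appendix B checks that $r_j\le L$.

> **Algorithm 1: residual test.**
>
> **Input:** $(L+1)b$ i.i.d. vectors. They are split into $b$ *rows* $U_i$ and $L$ batches of $b$ *columns* $V_{l,c}$.
>
> Form the $b\times b$ matrices $W^{(l)}_{ic}=\langle U_i,V_{l,c}\rangle$. Accept if and only if all three conditions hold.
>
> **(T1)** No row of $W^{(1)}$ has more than $L$ entries of magnitude above $\rho_0$.
>
> **(T2)** For every $j\in J$, we have $N_j<\frac12b\eta q_j^{r_j}$. Here $N_j$ counts the rows that have an entry of magnitude above $\rho_j$ in each of $W^{(1)},\dots,W^{(r_j)}$.
>
> **(T3)** $\|W_0\|\le b\sigma/100$, where $W_0$ is $W^{(1)}$ with all entries of magnitude above $\rho_0$ set to zero.

Condition (T3) detects shifts made of many weak correlations, and (T2) detects shifts made of a few strong ones. Without shift, a row has an entry above $\rho_j$ in a given batch with probability at most $q_j^2$. A harmful shift at this scale raises the probability to $q_j$, but possibly only for a fraction $\eta$ of the rows. Asking for a hit in $r_j$ batches makes those rows dominate the count. Condition (T1) serves to control the variance of this count.

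**Computational cost.** Computing $\hat f$ is a convex quadratic problem over a ball. Condition (2) consists of $O(\log(R/\varepsilon))$ matrix inequalities in dimension at most $n+m$. Algorithm 1 needs the values of $w$, some counting, and one singular value. The learner thus accesses the inputs only through $k$ and runs in polynomial time. We describe all steps in exact arithmetic.

## 5 Statistical guarantees

### 5.1 Upper and lower bounds

We start with the best possible approximation factor.

**Theorem 5.1.** If $n,m\ge CR^2\varepsilon^{-2}\log(R/(\varepsilon\delta))$, then the predictor $h$ with the test (2) is a $(1,\varepsilon,\delta)$-learner.

The next result reduces the test sample.

**Theorem 5.2.** Let $\ell=\log(\alpha R/(\varepsilon\delta))$. There is a polynomial-time $(\alpha,\varepsilon,\delta)$-learner whenever
$$n\ge C\ell\,\frac{\alpha^2R^2}{\varepsilon^2},\qquad m\ge C\ell^{12}\Big(\frac R{\varepsilon^2}+\frac{R^2}{\alpha^2\varepsilon^2}+\min\Big\{\frac1{\varepsilon^{6}},\frac{R^2}{\alpha^2\varepsilon^4}\Big\}\Big).$$

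The lower bounds already hold for the linear kernel.

**Theorem 5.3.** Let $\mathcal X$ be the unit ball of $\ell_2(\mathbb N)$ and $k(x,x')=\langle x,x'\rangle$. Every $(\alpha,\varepsilon,1/10)$-learner, whatever its running time, satisfies
$$n\ge c\,\frac{R^2}{\varepsilon^2},\qquad m\ge c\Big(\frac R{\varepsilon^2}+\frac{R^2}{\alpha^2\varepsilon^2}+\frac{R^4}{\varepsilon^4\,(n+R^2\log(R/\varepsilon))}\Big).$$
Apart from the term containing $\alpha$, these bounds hold even if the learner only has to handle realizable pairs.

**Theorem 5.4 (Main result).** Let $\ell_0=\log(R/\varepsilon)$, $R\ge\varepsilon^{-4}$ and $n\ge C\ell_0R^2/\varepsilon^2$. Then
$$c\,M\le m^\star\le C\ell_0^{13}M,\qquad\text{where }M=\frac R{\varepsilon^2}+\frac{R^2}{\alpha^2\varepsilon^2}+\frac{R^4}{n\varepsilon^4}.$$

*Proof.* The lower bound follows from Theorem 5.3, because $n\ge R^2\ell_0$. For the upper bound, apply Theorem 5.2 with $\delta=1/10$ and the factor $a\in[1,\alpha]$ given by
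$$a^2=\min\{\alpha^2,\ R,\ n\varepsilon^2/(C\ell_0R^2)\}.$$
Then $\ell=O(\ell_0)$, so the condition on $n$ holds for $C$ large. Moreover $R^2/(a^2\varepsilon^2)\le C\ell_0M$ and $\varepsilon^{-6}\le R/\varepsilon^2$. ∎

The restriction $R\ge\varepsilon^{-4}$ is not needed at either end of the trade-off. For bounded $\alpha$, Theorems 5.1 and 5.3 match at $m\asymp R^2/\varepsilon^2$. For $\alpha^2\ge R/\varepsilon^2$ and large $n$, Theorems 5.2 and 5.3 match at $m\asymp R/\varepsilon^2$.

The guarantees extend to classes that a kernel approximates uniformly, which is the setting of Chandrasekaran et al. (2025).

**Corollary 5.5.** Let $\mathcal X_0\subseteq\mathcal X$ be a known set with $P_X(\mathcal X_0)=1$. Let $\mathcal G$ be a class whose members are each within $\varepsilon$ of a member of $\mathcal F_R$, uniformly on $\mathcal X_0$. With the sample sizes of Theorem 5.1, there is a polynomial-time algorithm that is complete, and is sound for every $Q$ with the bound
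$$\mathcal E_Q(h)\le\inf_{g\in\mathcal G}\{\mathcal E_P(g)+\mathcal E_Q(g)\}+4\varepsilon .$$

For example, consider networks $\sum_ja_j\operatorname{sigmoid}(\langle u_j,x\rangle)$ on the Euclidean unit ball, with $\|u_j\|\le1$, $\|a\|_1\le A$ and $A\ge1$. Use the kernel $1/(2-\langle x,x'\rangle)$, as in Shalev-Shwartz et al. (2011). The sigmoid is analytic in the disc of radius $\pi$, so its Taylor coefficients $c_i$ satisfy $\sum_i2^{i+1}c_i^2<\infty$. These networks therefore lie in $\mathcal F_R$ with $R=O(A)$. Hence $\tilde O(A^2/\varepsilon^2)$ points suffice for any width, any dimension and any training distribution on the ball.

### 5.2 Main ingredients for the upper bounds

#### 5.2.1 From prediction to a comparison of norms

The first two lemmas are standard in kind; compare the optimistic rates of Srebro et al. (2010).

**Lemma 5.6.** Fix $f\in\mathcal F_R$ and let $g=\hat f-f$. Then $\|g\|\le2R$ and
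$$\mathcal E_Q(h)\le\mathcal E_Q(f)+\|\min\{|g|,2\}\|_Q .$$
Moreover, with probability at least $1-\delta$,
$$\|g\|_{\hat P}\le\mathcal E_P(f)+2R\sqrt{\log(1/\delta)/n}.$$

**Lemma 5.7.** Let $\hat\nu$ be the empirical distribution of $N$ i.i.d. points from $\nu$. With probability at least $1-\delta$,
$$\big|\,\|g\|_{\hat\nu}-\|g\|_\nu\big|\le C\sqrt{\log(2N/\delta)/N}\;\|g\|\qquad\text{for all }g\in\mathcal H .$$

#### 5.2.2 Guarantee for the residual test

Because labels are bounded, Lemma 5.6 involves only a truncated second moment. The central step is to certify all truncated second moments at once, from a sample that can be much smaller than $1/\sigma$.

**Proposition 5.8.** There are absolute constants $C_0,C_1$ with the following property. Let $0<C_0\gamma\le\sigma\le\varepsilon_0^2\le1$. Run Algorithm 1 on i.i.d. copies of a random vector $U$ in the unit ball of a separable Hilbert space.

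1. If $\mathbb E[U\otimes U]\preceq\gamma I$, it accepts with probability at least $3/4$.
2. It rejects with probability at least $3/4$ unless
$$\mathbb E\min\{\langle v,U\rangle^2,1\}\le\sigma\|v\|^2+\varepsilon_0^2\qquad\text{for all }v.\tag{4}$$

## 6 Conclusion

We determined, up to logarithmic factors, which training and test sample sizes allow distribution-free TDS regression over a kernel ball of radius $R\ge\varepsilon^{-4}$. Three obstructions account for the answer: repeated test points, model error amplified by the shift, and directions that the training sample has not explored. One polynomial-time learner matches all three. The exact order for smaller $R$ and intermediate $\alpha$ remains open, as do the optimal logarithmic factors.

## Appendix A. Comparison of norms

### A.1 Concentration inequalities

Let $\xi,\xi_1,\dots,\xi_N$ be bounded i.i.d. vectors in a separable Hilbert space, and let $S=\sum_i\xi_i\otimes\xi_i$. We use two dimension-free forms of Rudelson's inequality (Rudelson, 1999; Oliveira, 2010).

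**(F1)** Suppose $\|\xi\|^2\le M$ and $\|\mathbb E\,\xi\otimes\xi\|\le1$, and put $\beta=M\log(2N/\delta)/N$. With probability at least $1-\delta$,
$$\|S/N-\mathbb E\,\xi\otimes\xi\|\le C(\sqrt\beta+\beta).$$

**(F2)** $\mathbb E\|S\|\le2N\|\mathbb E\,\xi\otimes\xi\|+C\log(2N)\,\mathbb E\max_i\|\xi_i\|^2$.

To obtain (F2), symmetrize and apply Rudelson's lemma in the span of the sample. This gives $\mathbb E\|S-\mathbb ES\|\le C(\log(2N)\,\mathbb E\max_i\|\xi_i\|^2\;\mathbb E\|S\|)^{1/2}$, and one solves for $\mathbb E\|S\|$.

We also use Bernstein's inequality and the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorems 2.10 and 3.1).

**(F3)** If $Z$ is a function of independent variables and each $Z_i$ does not depend on the $i$-th variable, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

### A.2 Proof of Lemma 5.6

Both $\hat f$ and $f$ lie in $\mathcal F_R$, so $\|g\|\le2R$. For $|y|\le1$,
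$$|\operatorname{clip}\hat f(x)-y|\le|\operatorname{clip}\hat f(x)-\operatorname{clip}f(x)|+|\operatorname{clip}f(x)-y|\le\min\{|g(x)|,2\}+|f(x)-y|.$$
The triangle inequality in $L^2(Q)$ gives the first bound.

The vector $(\hat f(x_i))_i$ is the Euclidean projection of $(y_i)_i$ onto a convex set that contains $(f(x_i))_i$. Such projections are contractions, so $\|g\|_{\hat P}\le\mathcal E_{\hat P}(f)$.

The variables $(f(x_i)-y_i)^2$ lie in $[0,4R^2]$. They have mean $\mu=\mathcal E_P(f)^2$ and second moment at most $4R^2\mu$. With $t=\log(1/\delta)/n$, Bernstein's inequality gives, with probability at least $1-\delta$,
$$\mathcal E_{\hat P}(f)^2\le\mu+\sqrt{8R^2\mu t}+\tfrac43R^2t\le(\sqrt\mu+2R\sqrt t)^2.\qquad∎$$

### A.3 Proof of Lemma 5.7

Let $t=\log(2N/\delta)/N$. We may assume $t\le1$, since both norms are at most $\|g\|$. There are at most $2N$ powers of two $s\in[t,1]$. For each, apply (F1) to $\xi=(C_\nu+sI)^{-1/2}\phi(x)$, with $M=1/s$ and failure probability $\delta/(2N)$. With probability at least $1-\delta$, for all these $s$ and all unit $g$,
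$$\big|\|g\|_{\hat\nu}^2-\|g\|_\nu^2\big|\le C\sqrt{t/s}\,(\|g\|_\nu^2+s).$$
Let $a=\|g\|_\nu$ and $\hat a=\|g\|_{\hat\nu}$. Take the least power of two $s\ge\max\{a^2,t\}$. Then $|\hat a^2-a^2|\le C\sqrt t\max\{a,\sqrt t\}$.

If $a\ge\sqrt t$, use $|\hat a-a|\le|\hat a^2-a^2|/a$. Otherwise use $|\hat a-a|\le|\hat a^2-a^2|^{1/2}$. In both cases $|\hat a-a|\le C\sqrt t$. ∎

## Appendix B. Proof of Proposition 5.8

Let $\nu$ be the law of $U$, and let $V$ be an independent copy. In this appendix,
$$w(u,u')=\langle u,u'\rangle,\qquad w_0=w\,\mathbf 1\{|w|\le\rho_0\}.$$
By increasing $C_1$, we can make $L$ larger than any absolute constant.

### B.1 Relations between the parameters

Since $\gamma\le\sigma\le\varepsilon_0^2$, we have $L^{10}\le b\le4L^{10}\sigma^{-3}$, $\rho_0\ge\sigma$ and $\eta\ge\sigma/(4L)$. For $C_1$ large, the definitions then give
$$\log_2(2b)\le L,\qquad|J|\le L,\qquad\kappa\le1,\qquad r_j\le L,\qquad b\eta\ge L,\qquad b\gamma/\rho_j^2=\kappa q_j^2.\tag{5}$$
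We also claim that
$$b\eta q_j^{r_j}\ge L^3/64\qquad\text{for all }j\in J.\tag{6}$$

If $r_j=1$, use $q_j=\rho_0/(2\rho_j)>\rho_0/2$. This gives $b\eta q_j\ge b^2\sigma\varepsilon_0^2/(8L^3)\ge L^{17}/8$.

If $r_j\ge2$, minimality gives $(\kappa q_j)^{r_j-1}>\eta/L^2$. Hence
$$\kappa>\eta/L^2\qquad\text{and}\qquad q_j^{r_j}\ge q_j^{2(r_j-1)}>\eta^2/L^4.$$
The first inequality says that $b<16L^7\gamma/(\sigma^2\varepsilon_0^2)$. The minimum in (3) must therefore be $\varepsilon_0^{-6}$, so $b\ge L^{10}\varepsilon_0^{-6}$. The second inequality now gives $b\eta q_j^{r_j}\ge b\varepsilon_0^6/(64L^7)\ge L^3/64$.

### B.2 Acceptance

Assume $\mathbb E[U\otimes U]\preceq\gamma I$. Then $\mathbb E\,w(u,V)^2\le\gamma$ for every $u$ in the unit ball. By Markov's inequality and (5),
$$b\,\mathbb P(|w(u,V)|>\rho_j)\le\kappa q_j^2.\tag{7}$$

**Step 1: Condition (T1).** Given a row, its number of entries above $\rho_0$ is binomial with mean at most $1/4$. It exceeds $L$ with probability at most $4^{-L}$. So (T1) fails with probability at most $b4^{-L}\le2^{-L}$.

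**Step 2: Condition (T2).** Given a row, the batches are independent. By (7),
$$\mathbb EN_j\le b(\kappa q_j^2)^{r_j}\le b\eta q_j^{r_j}/L^2.$$
By Markov's inequality and a union bound, (T2) fails with probability at most $2/L$.

**Step 3: Condition (T3).** Let $T_0$ be the integral operator of $w_0$ on $L^2(\nu)$. The operator of $w$ has norm at most $\gamma$. The symmetric kernel $w-w_0$ satisfies $\mathbb E|(w-w_0)(u,V)|\le\gamma/\rho_0$ for all $u$. By the Schur test,
$$\|T_0\|\le\gamma+\gamma/\rho_0\le\gamma+\sigma/L^2.$$

Let $\beta_c=w_0(\cdot,V_{1,c})\in L^2(\nu)$. Then $\|\beta_c\|^2\le\gamma$ and $\mathbb E\,\beta_c\otimes\beta_c=T_0^2$. The Gram matrix $\Gamma$ of $\beta_1,\dots,\beta_b$ has the same norm as $\sum_c\beta_c\otimes\beta_c$. Hence (F2) gives
$$\mathbb E\|\Gamma\|\le2b\|T_0\|^2+CL\gamma.$$

Let $a_i\in\mathbb R^b$ be the $i$-th row of $W_0$. Given $U_i$, the variable $\|a_i\|^2/\rho_0^2$ is a sum of independent variables in $[0,1]$, with total mean at most $b\gamma/\rho_0^2\le1/4$. Thus $\mathbb E\exp(\|a_i\|^2/\rho_0^2)\le e^{(e-1)/4}\le2$. By Jensen's inequality,
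$$\mathbb E\max_i\|a_i\|^2\le\rho_0^2\log(2b)\le L\rho_0^2.$$

Given the columns, the $a_i$ are i.i.d. with second moment $\Gamma$. Apply (F2) conditionally, and use $b\gamma\le\rho_0^2$:
$$\mathbb E\|W_0\|^2\le2b\,\mathbb E\|\Gamma\|+CL^2\rho_0^2\le b^2\sigma^2\Big(4\big(C_0^{-1}+L^{-2}\big)^2+CL^{-2}\Big).$$
For $C_0,C_1$ large, Markov's inequality shows that (T3) fails with probability at most $1/8$. The three failure probabilities sum to at most $1/4$.

### B.3 Rejection

Assume that (4) fails. Define the exceptional sets
$$B_{\rm hub}=\{u:\ \mathbb P(|w(u,V)|>\rho_0)>4L/b\},$$
$$B_{\rm row}=\{u:\ \mathbb E\,w_0(u,V)^2>b\sigma^2/2500\},$$
$$B_j=\{u:\ \mathbb P(V\notin B_{\rm hub},\ |w(u,V)|>\rho_j)>2q_j/b\},\qquad j\in J.$$
Steps 1 to 3 show that if any of these sets has mass above $\eta$, the test rejects with probability $1-O(1/L)$. Steps 4 and 5 treat the remaining case.

**Step 1: $\nu(B_{\rm hub})>\eta$.** With probability at least $1-e^{-b\eta}\ge1-e^{-L}$, some row lies in $B_{\rm hub}$. Condition on the rows and take the first such row. Its number of entries above $\rho_0$ is binomial with mean above $4L$. By Chebyshev's inequality, it exceeds $L$ with probability at least $1-1/L$, and then (T1) fails.

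**Step 2: $\nu(B_{\rm row})>\eta$.** In the same way, take the first row in $B_{\rm row}$. Its squared norm in $W_0$ has conditional mean $\mu>b^2\sigma^2/2500$ and variance at most $\rho_0^2\mu$. It exceeds $\mu/4>(b\sigma/100)^2$ with probability $1-O(L^{-4})$, and then (T3) fails.

**Step 3: $\nu(B_j)>\eta$ for some $j\in J$.** Call a row $u$ and a column $u'$ *adjacent* if $u'\notin B_{\rm hub}$ and $|w(u,u')|>\rho_j$. Call a row *counted* if it has an adjacent column in each of the first $r_j$ batches. Let $N\le N_j$ be the number of counted rows.

A row in $B_j$ has an adjacent column in a given batch with probability at least $1-e^{-2q_j}\ge q_j$. Hence
$$\mathbb EN\ge b\eta q_j^{r_j}.$$

We bound $\operatorname{Var}N$ using (F3), deleting one row or column at a time. Deleting a row lowers $N$ by one if that row is counted, and otherwise has no effect. So the rows contribute $\mathbb EN$.

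Fix a batch $l\le r_j$. Deleting its column $c$ lowers $N$ by the number $d_c$ of counted rows whose only adjacent column in this batch is $c$. For a counted row $i$, let $c(i)$ be its first adjacent column in the batch. Then
$$\sum_cd_c^2\le\sum_i\mathbf 1\{i\text{ counted}\}\cdot\#\{i':\ i'\text{ adjacent to }c(i)\}.$$
Condition on row $i$ and on all columns. This determines whether $i$ is counted, and it determines $c(i)$. The column $c(i)$ lies outside $B_{\rm hub}$, so each other row is adjacent to it with probability at most $4L/b$. Therefore $\mathbb E\sum_cd_c^2\le(1+4L)\,\mathbb EN$.

Summing over at most $L$ batches gives $\operatorname{Var}N\le6L^2\,\mathbb EN$. By Chebyshev's inequality and (6),
$$\mathbb P\big(N<\tfrac12\mathbb EN\big)\le24L^2/\mathbb EN=O(1/L).$$
Outside this event, (T2) fails.

**Step 4: Removing the exceptional sets.** Now assume that each exceptional set has mass at most $\eta$. Let $A$ be the complement of their union, so that $\nu(A^c)\le(L+2)\eta\le\varepsilon_0^2/2$. Take $v$ violating (4), and set
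$$s(u)=\operatorname{clip}(\langle v,u\rangle)\,\mathbf 1_A(u),\qquad a=\mathbb E\,s(U)^2 .$$
Then $a>\sigma\|v\|^2$. Since $s(u)\langle v,u\rangle\ge s(u)^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E[s(U)s(V)w(U,V)]=\|\mathbb E[s(U)U]\|^2\ge a^2/\|v\|^2\ge\sigma a.$$

For $u\in A$, split the values of $|w|$ into the intervals $(\rho_j,2\rho_j]$. Because $u$ lies in no $B_j$,
$$\mathbb E\big[|(w-w_0)(u,V)|\,\mathbf 1_A(V)\big]\le\sum_{j\in J}2\rho_j\cdot\frac{2q_j}b\le\frac{2\sigma}L.$$
Using $|s(u)s(u')|\le\frac12(s(u)^2+s(u')^2)\mathbf 1_A(u)\mathbf 1_A(u')$, we see that $w-w_0$ contributes at most $2\sigma a/L$ in absolute value. Hence
$$\mathbb E[s(U)s(V)w_0(U,V)]\ge\sigma a/2.$$

**Step 5: The small entries reveal the shift.** Let $\mathbf s=(s(U_i))_i$, $\mathbf s'=(s(V_{1,c}))_c$ and $Z=b^{-2}\,\mathbf s^\top W_0\mathbf s'$. Step 4 gives $\mathbb EZ\ge\sigma a/2$. Two summands of $Z$ are independent unless they share a row or a column, so
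$$\operatorname{Var}Z\le\frac2b\,\mathbb E\Big[s(U)^2\big(\mathbb E[w_0(U,V)s(V)\mid U]\big)^2\Big]+\frac1{b^2}\,\mathbb E\big[s(U)^2s(V)^2w_0(U,V)^2\big].$$
For the first term, use Cauchy–Schwarz and the fact that $s$ vanishes on $B_{\rm row}$. For the second, use $|w_0|\le\rho_0$. This yields
$$\operatorname{Var}Z\le\Big(\frac2{2500}+\frac1{L^4}\Big)\sigma^2a^2.$$
So $Z\ge\sigma a/4$ with probability at least $0.98$.

Also $\mathbb E[\|\mathbf s\|\|\mathbf s'\|]\le ba$, so $\|\mathbf s\|\|\mathbf s'\|\le10ba$ with probability at least $0.9$. When both events hold,
$$\|W_0\|\ge\frac{b^2Z}{\|\mathbf s\|\|\mathbf s'\|}\ge\frac{b\sigma}{40}.$$
Thus (T3) fails with probability at least $0.88$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 5.1

By Lemma 5.7, for each of the two samples, the empirical and population norms differ by at most $\tau\|g\|$ for all $g$, except with probability $\delta/2$.

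**Completeness.** If $P_X=Q_X$ and both events hold, then $\|g\|_{\hat Q}\le\|g\|_{\hat P}+2\tau\|g\|$. Condition (2) follows from $(u+v)^2\le(1+t)u^2+(1+1/t)v^2$.

**Soundness.** Suppose that (2) holds. Let $\|g\|=1$ and $a=\|g\|_{\hat P}\le1$.

- If $a\le\tau$, take $t=1$ to get $\|g\|_{\hat Q}^2\le a^2+9\tau^2$.
- If $a>\tau$, take the power of two $t\in[\tau/a,2\tau/a)$ to get $\|g\|^2_{\hat Q}\le a^2+6\tau a+4\tau^2$.

In both cases $\|g\|_{\hat Q}\le a+3\tau$. On the concentration event for the test sample, it follows that $\|g\|_Q\le\|g\|_{\hat P}+4\tau\|g\|$ for all $g$.

Apply Lemma 5.6, with failure probability $\delta/2$, to a minimizer $f$ defining $\Lambda$. We obtain
$$\mathcal E_Q(h)\le\mathcal E_Q(f)+\mathcal E_P(f)+\varepsilon/2+8\tau R=\Lambda+\varepsilon.\qquad∎$$

### C.2 Proof of Theorem 5.2

If $\alpha^2<2C_0$, use Theorem 5.1. Otherwise set
$$\varepsilon_0=\frac\varepsilon8,\qquad\sigma=\frac{\varepsilon^2}{64R^2},\qquad\lambda=\frac\sigma{\alpha^2},\qquad\gamma=2\lambda .$$
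These values satisfy the hypotheses of Proposition 5.8.

Given the training sample, the vectors $\psi(x'_i)$ are i.i.d. and lie in the unit ball. Run Algorithm 1 on $O(\log(1/\delta))$ disjoint groups of them and follow the majority. By Hoeffding's inequality, both error probabilities in Proposition 5.8 drop to $\delta/2$. The number of test points used is $O(Lb\log(1/\delta))$, which by (3) is within the stated bound.

**Completeness.** By Lemma 5.7 and the condition on $n$, with probability at least $1-\delta/2$ we have $\|g\|_P\le\|g\|_{\hat P}+\sqrt\lambda\|g\|$ for all $g$. Then $C_P\preceq2(C_{\hat P}+\lambda I)$, which is equivalent to
$$\mathbb E_{x\sim P_X}[\psi(x)\otimes\psi(x)]\preceq2\lambda I=\gamma I.\tag{8}$$
If $P_X=Q_X$, part 1 of Proposition 5.8 applies. The total rejection probability is at most $\delta$.

**Soundness.** Condition on the training sample. If (4) fails for $U=\psi(x')$ with $x'\sim Q_X$, the learner accepts with probability at most $\delta/2$.

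Suppose instead that (4) holds. Let $f$ be a minimizer defining $\Lambda$, and put
$$g=\hat f-f,\qquad v=\frac{(C_{\hat P}+\lambda I)^{1/2}g}{2\sqrt\lambda}.$$
Then $\langle v,\psi(x)\rangle=g(x)/2$ and $4\|v\|^2=\|g\|_{\hat P}^2/\lambda+\|g\|^2$. By (4),
$$\|\min\{|g|,2\}\|_Q^2\le4\sigma\|v\|^2+4\varepsilon_0^2\le\alpha^2\|g\|_{\hat P}^2+\varepsilon^2/8.$$
By Lemma 5.6, $\alpha\|g\|_{\hat P}\le\alpha\mathcal E_P(f)+\varepsilon/2$, except on a set of training samples of probability $\delta/2$. Outside that set,
$$\mathcal E_Q(h)\le\mathcal E_Q(f)+\alpha\mathcal E_P(f)+\varepsilon\le\alpha\Lambda+\varepsilon.\qquad∎$$

### C.3 Proof of Corollary 5.5

Apply Theorem 5.1 to the kernel $k(x,x')\mathbf 1_{\mathcal X_0}(x)\mathbf 1_{\mathcal X_0}(x')$, and also reject if a test point falls outside $\mathcal X_0$. Completeness is unaffected.

If $Q_X(\mathcal X_0^c)>\varepsilon^2$, the algorithm accepts with probability at most $e^{-m\varepsilon^2}\le\delta$. Otherwise, let $f\in\mathcal F_R$ approximate $g\in\mathcal G$. The function $f\mathbf 1_{\mathcal X_0}$ has norm at most $R$ for the new kernel. Its errors under $P$ and $Q$ are at most $\mathcal E_P(g)+\varepsilon$ and $\mathcal E_Q(g)+2\varepsilon$ respectively. Theorem 5.1 adds one more $\varepsilon$. ∎

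## Appendix D. Proof of Theorem 5.3

Let $e_1,e_2,\dots$ be the standard basis of $\ell_2(\mathbb N)$.

### D.1 The training sample

Let $d=\lfloor R^2/(16\varepsilon^2)\rfloor$. Take $P=Q$ uniform on the pairs $(e_i,4\varepsilon s_i)$, $i\le d$, where the $s_i$ are independent uniform signs. This pair is realizable. So with probability at least $0.8$, the learner accepts and has error at most $\varepsilon$.

Suppose $n\le d/2$. Then at least $d/2$ signs are unobserved, and they remain uniform given the learner's output $h$. With conditional probability at least $1/2$, at least half of them satisfy $s_ih(e_i)\le0$. In that case $\mathcal E_Q(h)\ge2\varepsilon$, a contradiction. Hence $n>d/2$.

### D.2 Two auxiliary lemmas

**Lemma D.1.** Let $(P_\omega,Q_\omega)$ be a random pair whose training labels are identically zero. Assume that for every $\omega$,
$$(\mathbb E_{Q_\omega}y^2)^{1/2}>\alpha\Lambda(P_\omega,Q_\omega)+\varepsilon.$$
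Assume also that the law of the $n+m$ inputs, averaged over $\omega$, is within total variation $1/2$ of $\nu^{\otimes(n+m)}$ for some $\nu$. Then there is no $(\alpha,\varepsilon,1/10)$-learner with these sample sizes.

*Proof.* By completeness for $\nu$ with zero labels, a learner accepts on the random pair with probability at least $0.4$.

Let $Q_\omega^-$ be $Q_\omega$ with its labels negated. This changes neither the observations nor $\Lambda$. Every $h$ satisfies $\mathcal E_{Q_\omega}(h)+\mathcal E_{Q_\omega^-}(h)\ge2(\mathbb E_{Q_\omega}y^2)^{1/2}$. So each acceptance violates soundness for one of the two signs. The two failure probabilities sum to at least $0.4$, whereas soundness allows $0.2$. ∎

**Lemma D.2.** Let $u$ be uniform on the unit sphere of a fixed subspace of $\mathbb R^D$ of dimension $d\ge D/2$. Let $z_i\sim N(0,I_D)$ and let $s_i$ be uniform signs, all independent. If $m\theta^2\le D/8$, the law of $(z_i+s_i\sqrt\theta\,u)_{i\le m}$ is within total variation $0.2$ of $N(0,I_D)^{\otimes m}$.

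*Proof.* Let $u'$ be an independent copy of $u$. The even moments of $\langle u,u'\rangle$ are at most those of $N(0,1/d)$. Hence the chi-squared divergence satisfies
$$1+\chi^2=\mathbb E\cosh(\theta\langle u,u'\rangle)^m\le\mathbb E\,e^{m\theta^2\langle u,u'\rangle^2/2}\le(1-m\theta^2/d)^{-1/2}\le2/\sqrt3.$$
The total variation is at most $\frac12\sqrt{\chi^2}<0.2$. ∎

### D.3 The test sample

We prove each of the three terms separately. Their sum is at most three times their maximum.

**Step 1: Repeated points.** Let $p=4\varepsilon^2$ and $d=\lfloor R^2\rfloor$. Let $S$ be a uniformly random $d$-subset of $\{1,\dots,N\}$. Under each of $\nu$, $P_S$ and $Q_S$, the input is $0$ with probability $1-p$. Otherwise it is a uniform basis vector, with index in $\{1,\dots,N\}$, in $\{1,\dots,N\}\setminus S$, and in $S$, respectively.

Label $P_S$ and $Q_S$ by $f=\sum_{i\in S}e_i$. The training labels vanish, $\Lambda=0$, and $(\mathbb E_{Q_S}y^2)^{1/2}=2\varepsilon$.

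The pattern of zero inputs has the same law under the mixture and under $\nu^{\otimes(n+m)}$. Given this pattern, and given that no nonzero input repeats, the two laws coincide by symmetry. Their total variation distance is thus at most $m^2p^2/(2d)+o(1)$ as $N\to\infty$. Lemma D.1 forces
$$m\ge\sqrt d/p\ge cR/\varepsilon^2.$$

**Step 2: A hidden direction.** This construction is used in Steps 3 and 4. Let $D\ge100$ and $\theta=(18\varepsilon/R)^2D\le D$. On $\mathbb R^D\subset\ell_2(\mathbb N)$, define
$$T(z)=\frac{z}{3\sqrt D}\,\mathbf 1\{\|z\|\le3\sqrt D\}.$$
Let $\nu$ be the law of $T(z)$ for $z\sim N(0,I_D)$. Draw $u$ uniformly from the unit sphere and put $f_u=Ru$. Let $Q_u$ be the law of
$$x'=T(z+s\sqrt\theta\,u),\qquad y=\operatorname{clip}(f_u(x')),$$
where $s$ is a uniform sign. Unless $T$ truncates its argument,
$$f_u(x')=6\varepsilon s+\frac{R\langle z,u\rangle}{3\sqrt D}.\tag{9}$$

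The event $\{s\langle z,u\rangle\ge0,\ \|z\|\le2\sqrt D\}$ has probability at least $\frac12-\frac2{9D}\ge0.49$. On it there is no truncation and $|y|\ge6\varepsilon$. Finally, the condition of Lemma D.2 reads
$$m\le\frac{R^4}{8\cdot18^4\,\varepsilon^4D}.\tag{10}$$

**Step 3: Amplified model error.** Take $D=\lceil\alpha^2R^2/\varepsilon^2\rceil$. Let $P$ have marginal $\nu$ and zero labels. Then $\mathcal E_P(f_u)\le R/(3\sqrt D)$. By (9) and $6\varepsilon\le1$, also $\mathcal E_{Q_u}(f_u)\le R/(3\sqrt D)$. Hence $\alpha\Lambda+\varepsilon\le2\varepsilon$, while $(\mathbb E_{Q_u}y^2)^{1/2}\ge4\varepsilon$.

Applying $T$ cannot increase total variation. So if (10) holds, Lemmas D.2 and D.1 rule out a learner. Therefore $m\ge cR^2/(\alpha^2\varepsilon^2)$.

**Step 4: An unexplored direction.** Take $D=\lceil100(n+R^2\log(R/\varepsilon))\rceil$ and suppose that (10) holds. Let $P_u$ have zero labels and inputs $T(\tilde z)$, where $\tilde z=z-\langle z,u\rangle u$. Modify $Q_u$ by replacing $(x',y)$ with $(0,0)$ whenever $|f_u(x')|>1$. Now $f_u$ fits both distributions exactly, so $\Lambda=0$.

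By (9) and $6\varepsilon\le0.3$, the modification affects a given point with probability at most $2e^{-2D/R^2}\le2(\varepsilon/R)^{200}$. Since $m\le(R/\varepsilon)^4$, it changes the law of the sample by at most $0.01$ in total variation. We still have $(\mathbb E_{Q_u}y^2)^{1/2}>\varepsilon$. It remains to compare the unmodified sample, before $T$ is applied, with independent standard Gaussians.

Condition on $\tilde z_1,\dots,\tilde z_{i-1}$, and let $E$ be their span. By rotation invariance, $u$ is uniform on the unit sphere of $E^\perp$, which has dimension $d=D-i+1$. So $\tilde z_i$ has two independent components. The one in $E$ is standard Gaussian. The one in $E^\perp$ is spherically symmetric, with squared norm distributed as $\chi^2_{d-1}$.

The conditional density of $\tilde z_i$ with respect to $N(0,I_D)$ is therefore $Y^{-1/2}/\mathbb EY^{-1/2}$. Here $Y$ is the squared norm of the component in $E^\perp$, and $Y\sim\chi^2_d$ under the reference law. By Jensen's inequality, the second moment of this density is
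$$\frac{\mathbb EY^{-1}}{(\mathbb EY^{-1/2})^2}\le\frac d{d-2}.$$
The conditional Kullback–Leibler divergence is thus at most $2/(d-2)$. By the chain rule and Pinsker's inequality, the training sample is within total variation $\sqrt{n/(D-n-1)}\le0.11$ of a standard Gaussian sample.

Given the whole training sample, $u$ is uniform on the unit sphere of a subspace of dimension $D-n\ge D/2$. By Lemma D.2, the conditional law of the test sample is within $0.2$ of a standard Gaussian sample.

The total distance is at most $0.01+0.11+0.2<1/2$, so Lemma D.1 rules out a learner. Hence (10) fails, which means that
$$m\ge\frac{c\,R^4}{\varepsilon^4\,(n+R^2\log(R/\varepsilon))}.$$

Only Step 3 used pairs that are not realizable, which proves the last sentence of the theorem. ∎
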